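# Cluster collapse in gossip-based data clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** In the distributed clustering algorithm of Eyal, Keidar and Rom, each of $n$ nodes keeps at most $k$ weighted clusters, which it splits, sends and merges according to an application-specific rule. We ask whether the clusters on which the nodes finally agree remain distinct as $n$ grows. We consider inputs in the unit ball of $\mathbb R^d$ and synchronous rounds in which each node sends and receives one message. For rapidly mixing schedules and rules without shared randomness, there is a sharp threshold at $k=d+1$. If $k\le d$, then *every* rule has inputs of variance $\Omega(1/d)$ on which the expected variance of the final centroids vanishes polynomially in $n$. If $k\ge d+1$, a simple deterministic rule prevents such a collapse on all inputs. For rotation-invariant rules, no constant $k$ suffices. On uniform data from a circle they collapse under the same schedules, and also under round-robin exchanges on any connected bounded-degree topology. This covers the original centroid and Gaussian rules, provided that their arbitrary choices ignore coordinates.

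**Keywords** Distributed clustering · Gossip · Impossibility results · Symmetry breaking

## 1 Introduction

A sensor network can summarize its readings without collecting them. In the generic algorithm of Eyal, Keidar and Rom [7], a node repeatedly passes half of each of its clusters to a neighbor. The neighbor merges clusters until at most $k$ remain. The application chooses the merge rule, for example closest centroids or Expectation Maximization (EM).

The analysis in [7] concerns agreement. The quality of the *destination*, the clustering reached in the limit, is set aside as application-specific. Yet every application needs the destination to have clusters that differ from one another. This is not automatic. Merges are irreversible, and they draw centroids together for as long as the nodes disagree on how to divide the data. If the disagreement lasts long enough, almost all the weight ends up near the global mean. We call this *collapse*, and ask when a rule can prevent it.

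Earlier work is reviewed in Sect. 2. In Sect. 3 we define the model: bounded inputs, synchronous rounds with one message sent and received per node, and no shared randomness. Most results assume a *mixing* schedule, such as gossip along random permutations.

In Sect. 4 we show that no rule prevents collapse when $k\le d$, even with identifiers, private coins and unbounded messages. The hard input depends on the rule and on $n$, but it can be very easy to cluster. For $k=d$ it consists of $k+1$ tight groups of equal size. A centralized algorithm retains essentially a $1-1/k$ fraction of its variance, whereas gossip retains a vanishing fraction.

In Sect. 5 we show that $d+1$ clusters suffice, and that two suffice if the nodes share a coin. Both rules use common coordinate axes. The two rules of [7] have no preferred direction, and in Sect. 6 we show that such rules collapse for every fixed $k$, already in the plane.

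Our contributions, all within the model of Sect. 3, are these:

- For $k\le d$ and mixing schedules, every rule collapses at a polynomial rate on a slightly perturbed linear image of any centered data set (Sect. 4).
- For $k\ge d+1$ and mixing schedules, an explicit rule never collapses, so the threshold is exact (Sect. 5).
- On uniform circular data and mixing schedules, rotation-invariant rules need $(\log n)^{1/2+o(1)}$ clusters to avoid collapse, and this many suffice. For fixed $k$ they also collapse under round-robin exchanges on all connected bounded-degree networks (Sect. 6).

## 2 Related work

For $k=1$ the algorithm is push-sum [13], and our mixing condition is the usual one for gossip averaging [3]. Other distributed clustering algorithms revisit the original values over many iterations [12, 14] or construct coresets [5]. They are not confined to irreversible merges, and our lower bounds do not apply to them. We know of no earlier bound on the destination of [7] that holds for all rules.

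The closest work in spirit is that of Ackerman and Dasgupta [1]. They show that deterministic incremental algorithms with bounded memory can miss a well-defined target partition, and that extra clusters help. Price and Xun [16] prove space lower bounds for mergeable summaries of a principal component. Our bounds allow unlimited memory, and conclude that essentially all separation is lost. Garber, Shamir and Srebro [10] show that averaging local eigenvectors with unbiased signs fails, a one-round relative of the effect in Sect. 6.

Using continuity to find an undecided input is Lamport's Buridan principle [15], which is akin to bivalence [8]. Higher-dimensional versions appear in social choice [4] and in replicable estimation, where a threshold of $d+1$ also arises [6]. Here an undecided input is only half the argument: we must also show that the cost of indecision compounds in every round. For this we borrow the normalization used in radial isotropic position [9] and operator scaling [11]. Sect. 6 uses an elementary case of the fact that zonotopes with few generators approximate a ball poorly [2].

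## 3 Model and problem definitions

### 3.1 Network model

Node $i\in\{1,\dots,n\}$ has an input $val_i$ in the unit ball of $\mathbb R^d$. A *cluster* $c$ is a collection of weighted input values, with total weight $w_c$ and centroid $\mu_c$. The centroid is defined whichever summary the application stores. Each node starts with one cluster, its own input with weight 1.

Round $t\ge1$ is given by a permutation $\pi_t$. Node $i$ halves each of its clusters, keeps one half, and sends the other to $\pi_t(i)$, which may be $i$ itself. It then partitions the multiset *bigSet* of kept and received clusters into at most $k$ groups, and merges each group. Every node thus always has total weight 1. We denote its clusters after round $t$ by $C_i(t)$.

A *rule* is any measurable method of choosing the partitions. A node may use $n$, identifiers, private coins and its entire history, and may attach arbitrary data to its messages. There is no shared randomness unless stated.

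For a vector $z=(z_i)$, write $\bar z=\operatorname{avg}_i z_i$ and

$$(W_tz)_i=\tfrac12\big(z_i+z_{\pi_t^{-1}(i)}\big),\qquad W_{s,t}=W_t\cdots W_{s+1}.$$

These matrices are doubly stochastic.

**Definition 1** (*Mixing schedule*) Let $0<\gamma<1$. A fixed sequence of permutations is *$(\tau,\gamma)$-mixing* if $\|W_{s,s+\tau}z\|^2\le(1-\gamma)\|z\|^2$ whenever $\bar z=0$ and $\tau$ divides $s$. The *random schedule*, whose permutations are independent and uniform, is also called mixing, with $\tau=1$ and $\gamma=1/2$.

The random schedule satisfies the inequality in expectation, since $\mathbb E\,z_{\pi^{-1}(i)}=\bar z$. Nodes may know a fixed schedule in advance. They learn about a random one only by sending and receiving.

Suppose that $\tau$ divides $s$, and that the $z_i$ lie in a Hilbert space and are determined by time $s$. Applying the definition coordinatewise gives, in expectation over the later rounds,

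$$\mathbb E\operatorname{avg}_i\|(W_{s,s+p\tau}z)_i-\bar z\|^2\le(1-\gamma)^p\operatorname{avg}_i\|z_i-\bar z\|^2. \tag{1}$$

### 3.2 The collapse problem

The *pool* at time $t$ is the probability distribution that gives mass $w_c/n$ to the centroid of each cluster in the system. Its mean is always the input mean $m$.

**Definition 2** (*Spread*) The spread is the variance of the pool:

$$V(t)=\operatorname{avg}_i\sum_{c\in C_i(t)}w_c|\mu_c-m|^2 .$$

Thus $V(0)$ is the variance of the input, and $V(t)$ is the part of it that the clustering explains.

**Lemma 1** (Merging) *Let $f$ map values to a Euclidean space, let $f(c)$ be its weighted mean over $c$, and let $\phi$ be convex. Then $z_i(t)=\sum_{c\in C_i(t)}w_c\,\phi(f(c))$ satisfies $z(t)\le W_{s,t}z(s)$ for $s\le t$.*

*Proof* Halving and sending apply $W_t$ to $z$. By Jensen's inequality, merging does not increase any entry. □

In particular, $V(t)$ decreases to a limit $V(\infty)$. Under a mixing schedule, all nodes converge to a common destination whose variance is $V(\infty)$ (Appendix A).

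**Definition 3** (*Collapse-free rule*) Fix $d,k,\tau,\gamma$ and a $(\tau,\gamma)$-mixing schedule for each $n$. A rule is *collapse-free* if for every $v>0$ there is a $v'>0$ such that $\mathbb E\,V(\infty)\ge v'$ for all $n$ and all inputs with $V(0)\ge v$.

In [7], weights are rounded to multiples of a quantum $q\ll1/n$. Our collapse proofs examine at most $\frac14\log_2n$ rounds, after which they use only monotonicity. If $1/q$ is a power of two, no rounding occurs in these rounds, so the proofs cover the quantized algorithm too.

The next lemma says that the network cannot make a collective random choice in its early rounds. It is proved in Appendix B. A node's *state* includes its coins, its history and the weighted values in its clusters.

**Lemma 2** (Concentration) *Suppose that the inputs are independent. Let $F_i$ be a function of the state of node $i$ at time $t$, with values in a subset of diameter $b$ of a Hilbert space. Then $\mathbb E\|\bar F-\mathbb E\bar F\|^2\le7b^24^t/n$.*

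## 4 Collapse with few clusters

Throughout this section $k\le d$, the schedule is $(\tau,\gamma)$-mixing, and the rule is arbitrary. After an example in Sect. 4.1, we show in Sect. 4.2 that the pool quickly becomes thin in *some* direction. In Sect. 4.3 we find an input on which it is thin in *all* directions.

### 4.1 Example: two clusters in the plane

Two centroids span a line, so agreeing on two clusters means agreeing on a direction. A rule that always separates left from right fails on vertical data. A better rule estimates which axis carries more variance. But on some input between the horizontal and the vertical ones, half the nodes choose each axis. When these nodes meet, they lose variance and must choose again. A finer adjustment of the input leaves the second choice balanced too. The proof below handles all such choices at once.

### 4.2 Flattening

Let $\mathrm{Cov}(t)$ be the covariance matrix of the pool, and put

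$$D=d+1,\qquad\theta=\sqrt{k/D}<1,\qquad\rho=1-\gamma(1-\theta).$$

Matrix norms are Frobenius norms, and $\preceq$ is the positive semidefinite order.

**Lemma 3** (Flattening) *For every input and every $p\ge0$, $\ \mathbb E\,\lambda_{\min}(\mathrm{Cov}(p\tau))\le2\rho^{p/2}/\sqrt D$.*

*Proof* Define the $D\times D$ matrices

$$S_i(t)=\sum_{c\in C_i(t)}w_c\binom1{\mu_c}\binom1{\mu_c}^{T}.$$

Each is positive semidefinite of rank at most $k$, and taking a Schur complement gives $\det\bar S(t)=\det\mathrm{Cov}(t)$. Lemma 1, applied to squares of affine functions, gives

$$S_i(t)\preceq(W_{s,t}S(s))_i. \tag{2}$$

Fix $\delta>0$ and define the potential

$$\Phi_p=\min_{B\succ0,\ \det B=1}\Big[\operatorname{avg}_i\|B^{1/2}S_i(p\tau)B^{1/2}\|^2+\delta(1-\gamma)^p\|B\|^2\Big].$$

The second term makes the sublevel sets compact, so a minimizer $B$ exists. Let $R_i=B^{1/2}S_i(p\tau)B^{1/2}$.

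We first bound $\|\bar R\|$. For symmetric $H$ of trace zero, the matrix $B^{1/2}e^{\varepsilon H}B^{1/2}$ is feasible, and its objective value is

$$\operatorname{avg}_i\operatorname{tr}(R_ie^{\varepsilon H}R_ie^{\varepsilon H})+\delta(1-\gamma)^p\operatorname{tr}(Be^{\varepsilon H}Be^{\varepsilon H}).$$

The derivative at $\varepsilon=0$ vanishes for all such $H$. Hence $\operatorname{avg}_iR_i^2+\delta(1-\gamma)^pB^2$ is a multiple of the identity. Its trace is $\Phi_p$, and $\operatorname{avg}_i(R_i-\bar R)^2\succeq0$, so

$$\bar R^{\,2}\preceq\operatorname{avg}_iR_i^2\preceq(\Phi_p/D)\,I .$$

The rank bound gives $\operatorname{tr}R_i\le\sqrt k\,\|R_i\|$, and thus $\operatorname{tr}\bar R\le\sqrt{k\Phi_p}$. Together,

$$\|\bar R\|^2\le\lambda_{\max}(\bar R)\operatorname{tr}\bar R\le\theta\,\Phi_p. \tag{3}$$

Next we bound $\Phi_{p+1}$ by substituting the same $B$. Note that $0\preceq X\preceq Y$ implies $\|X\|\le\|Y\|$. Conditionally on the execution up to time $p\tau$, inequalities (2), (1) and (3) give

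$$\begin{aligned}
\mathbb E\,\Phi_{p+1}&\le\mathbb E\operatorname{avg}_i\|(W_{p\tau,(p+1)\tau}R)_i\|^2+\delta(1-\gamma)^{p+1}\|B\|^2\\
&\le(1-\gamma)\Phi_p+\gamma\|\bar R\|^2\le\rho\,\Phi_p .
\end{aligned}$$

Taking $B=I$ at time 0 shows that $\Phi_0\le4+\delta D$.

Finally, the inequality of arithmetic and geometric means gives

$$\Phi_p\ge\|\bar R\|^2\ge D(\det\bar R)^{2/D}=D(\det\mathrm{Cov}(p\tau))^{2/D}\ge D\,\lambda_{\min}(\mathrm{Cov}(p\tau))^2,$$

where the last step uses $\lambda_{\min}\le1$. Take expectations, let $\delta\to0$, and apply Jensen's inequality. □

### 4.3 The hard input

Let $\mathcal K$ be the compact convex set of positive semidefinite $d\times d$ matrices of trace 1.

**Lemma 4** (Balancing) *Let $\Gamma$ be a continuous map from $\mathcal K$ to the symmetric matrices, with $\Gamma(\Sigma)\preceq\Sigma+\varepsilon I$. Then some $\Sigma$ satisfies $\lambda_{\max}(\Gamma(\Sigma))\le\max\{\lambda_{\min}(\Gamma(\Sigma)),\varepsilon\}$.*

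*Proof* Map $\Sigma$ to the point of $\mathcal K$ nearest to $\Sigma-\Gamma(\Sigma)$. By Brouwer's theorem, this continuous map has a fixed point $\Sigma$. Write $\Gamma=\Gamma(\Sigma)$.

The nearest-point condition says that $\operatorname{tr}(\Gamma\Sigma)\le\operatorname{tr}(\Gamma\Sigma')$ for all $\Sigma'\in\mathcal K$. Hence $\operatorname{tr}(\Sigma(\Gamma-\lambda_{\min}I))=0$. Both factors are positive semidefinite, so their product is zero. If $\lambda_{\max}>\lambda_{\min}$, a top unit eigenvector $u$ of $\Gamma$ therefore has $\Sigma u=0$. Then $\lambda_{\max}=u^T\Gamma u\le\varepsilon$. □

Combining the last three lemmas yields the impossibility result.

**Theorem 1** *Fix $k\le d$, a $(\tau,\gamma)$-mixing schedule, and a rule without shared randomness. Let $y_1,\dots,y_n$ be fixed or independent random points with $|y_i|\le\frac12$ and $\sum_i\mathbb E\,y_i=0$. Let $0<\sigma\le\frac12$, and draw $g_1,\dots,g_n$ uniformly from the unit ball, independently of each other and of the $y_i$. There is a positive semidefinite matrix $A$ with $\|A\|=1$ such that, on the input $val_i=Ay_i+\sigma g_i$,*

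$$\mathbb E\,V(\infty)\le8d\,n^{-\alpha}+\sigma^2,\qquad\alpha=\frac{\gamma}{8\tau}\Big(1-\sqrt{\tfrac k{d+1}}\Big).$$

*Proof* Let $p=\lfloor(\log_2n)/(4\tau)\rfloor$ and $T=p\tau$, so that $4^T\le\sqrt n$. For $\Sigma\in\mathcal K$, run the algorithm with $A=\Sigma^{1/2}$ and set

$$M=\operatorname{avg}_i\sum_{c\in C_i(T)}w_c\mu_c\mu_c^T=\mathrm{Cov}(T)+mm^T,\qquad\Gamma(\Sigma)=\mathbb E\,M .$$

Because of the noise, the law of the input is continuous in $\Sigma$ in total variation. As $M$ is bounded, $\Gamma$ is continuous, however discontinuous the rule may be. By Lemma 1,

$$\Gamma(\Sigma)\preceq\mathbb E\operatorname{avg}_ival_i\,val_i^T\preceq\Sigma+(\sigma^2/d)I .$$

Choose $\Sigma$ by Lemma 4. Then

$$\mathbb E\,V(\infty)\le\operatorname{tr}\Gamma\le d\,\lambda_{\min}(\Gamma)+\sigma^2 .$$

In every execution, $\lambda_{\min}(\Gamma)\le\lambda_{\min}(\mathrm{Cov}(T))+|m|^2+\|M-\Gamma\|$. We bound the expectations of these three terms.

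- By Lemma 3, the first is at most $\sqrt2\,e^{-(1-\rho)p/2}\le\sqrt{2e}\,n^{-\alpha}$.
- The second is at most $1/n$, because the inputs are independent and $\mathbb E\,m=0$.
- Positive semidefinite matrices of trace at most 1 form a set of diameter at most $\sqrt2$. By Lemma 2, the third is at most $\sqrt{14}\,n^{-1/4}$.

Since $\alpha\le1/8$, the sum is at most $8n^{-\alpha}$. □

For $k\le d/2$, the exponent is at least $\gamma/(28\tau)$ in every dimension. The theorem also applies to data with a clear cluster structure.

**Corollary 1** *In the setting of Theorem 1, let $d+1$ divide $n$. There is a fixed input, consisting of $d+1$ equally large groups of radius at most $1/n$, with*

$$V(0)=\tfrac1{4d}+O(1/n)\qquad\text{and}\qquad\mathbb E\,V(\infty)\le9d\,n^{-\alpha}.$$

*If $k=d$, this input has a partition into $k$ clusters with spread at least $(1-1/k)V(0)-O(1/n)$.*

*Proof* Distribute the $y_i$ equally among the vertices of a regular simplex with center 0 and circumradius $\frac12$. Their covariance is $I/(4d)$, so the points $Ay_i$ have variance $v=1/(4d)$. Take $\sigma=1/n$, and fix an outcome of the noise for which the bound of Theorem 1 holds.

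The mean squared distance between the images of two distinct vertices is $2(d+1)v/d$. Merging two groups at distance $r$ reduces the spread by $r^2/(2(d+1))$. Merging the closest two therefore loses at most $v/d$. The noise changes each of these quantities by $O(1/n)$. □

## 5 Simplex clustering

With $d+1$ clusters, the nodes need not choose a direction to discard. We give a rule that exploits this in Sect. 5.1 and analyze it in Sect. 5.2.

### 5.1 Algorithm

Let $N=2^L$ be the least power of two greater than $d$, so that $N\le2d$. Choose $n_0,\dots,n_d\in\{1,2\}$ with sum $N$. Let the unit vectors $v_0,\dots,v_d$ be the vertices of a regular simplex with center 0. Its inradius is $1/d$, so

$$\sum_av_a=0,\qquad\max_a\langle x,v_a\rangle\ge|x|/d\quad\text{for all }x. \tag{4}$$

> **Algorithm 1: Simplex partition function**
>
> 1. If *bigSet* has at most $d$ clusters, merge nothing.
> 2. Otherwise, consider the partitions of *bigSet* into *slots* $M_0,\dots,M_d$ in which $M_a$ has weight $n_a/N$.
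> 3. Return one that maximizes the *score* $\sum_a\langle\mu(M_a),v_a\rangle$, where $\mu(M_a)$ is the centroid of the slot.

The rule is deterministic and uses only centroids and weights. Nothing is merged before round $L$. In round $L$, *bigSet* consists of $N$ values of weight $1/N$, so a feasible partition exists. In later rounds, joining each kept slot with the received slot of the same index is feasible.

### 5.2 Separation proof

For $t\ge L$, let $s_i(t)$ be the score of node $i$. Let $m_i(t)$ be the weighted mean of its clusters, so that $m(t)=W_t\,m(t-1)$.

We compare the score with the disagreement $e_i(t)$ that the node observes. In round $L$, this is the variance of the $N$ values in its *bigSet*. For $t>L$, it is $\frac14|m_i(t-1)-m_j(t-1)|^2$, where $j$ is the sender.

**Lemma 5** (Score) *For $t\ge L$, the average score $\bar s(t)$ is nondecreasing, and $s_i(t)\ge e_i(t)/(4d)$.*

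*Proof* Joining slots of the same index averages the two scores. Hence $s(t)\ge W_ts(t-1)$ for $t>L$, which proves the first claim.

For the second, we divide *bigSet* into $N$ *units* of weight $1/N$. In round $L$, the units are its values. In later rounds, the kept half and the received half each consist of clusters of weight $1/N$ and an even number of clusters of weight $1/(2N)$. We pair up the latter within each half.

By (4), translations do not affect scores, so we take $m_i(t)$ as the origin. The unit centroids then sum to zero. Let $x$ be the longest of them. We have $|x|\le2$ and $|x|^2\ge e_i(t)$. For $t>L$, the latter holds because $m_i(t-1)$ is an average of unit centroids and has squared length $e_i(t)$.

Put the unit $x$ in a slot $a$ with $\langle x,v_a\rangle\ge|x|/d$, and fill the other $N-1$ positions uniformly at random. Each of these has expected centroid $-x/(N-1)$. By (4), the expected score is

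$$\frac1{n_a}\Big\langle x+\frac x{N-1},\,v_a\Big\rangle\ge\frac{|x|}{2d}\ge\frac{e_i(t)}{4d}.$$

The maximal score is at least as large. □

**Theorem 2** *For $k\ge d+1$, every $(\tau,\gamma)$-mixing schedule, and every input in the unit ball, Algorithm 1 achieves*

$$\mathbb E\,V(\infty)\ge\Big(\frac{\gamma\,V(0)}{8d^2\tau}\Big)^2 .$$

*Proof* Let $U(t)=\operatorname{avg}_i|m_i(t)-m|^2$. It is nonincreasing, and $U(0)=V(0)$. Decomposing variances gives $U(0)-U(L)=\bar e(L)$, and $U(t-1)-U(t)=\bar e(t)$ for $t>L$. Put $T=\max\{L,\tau\}$. By (1) and Lemma 5,

$$\gamma V(0)\le\mathbb E\,[U(0)-U(T)]=\mathbb E\sum_{t=L}^T\bar e(t)\le4d\tau\,\mathbb E\,\bar s(T).$$

Every slot has weight at least $1/N$, so (4) gives $s_i(t)\le N\sum_{c\in C_i(t)}w_c|\mu_c-m|$. Hence $\bar s(T)\le\bar s(t)\le2d\sqrt{V(t)}$ for all $t\ge T$. Let $t\to\infty$ and apply Jensen's inequality. □

**Corollary 2** (Threshold) *Under mixing schedules, a collapse-free rule without shared randomness exists if and only if $k\ge d+1$. If the nodes share a uniformly random index in $\{1,\dots,d\}$, independent of the input and the schedule, then $k=2$ suffices.*

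*Proof* The first statement combines Corollary 1 and Theorem 2. For the second, run the one-dimensional Algorithm 1 on the shared coordinate. The input variance in this coordinate has expectation $V(0)/d$, so Theorem 2 and Jensen's inequality give $\mathbb E\,V(\infty)\ge(\gamma V(0)/(8d\tau))^2$. □

## 6 Rotation-invariant rules

We now take $d=2$ and allow any $k$. A rule is *rotation-invariant* if rotating all inputs about the origin does not change the joint law of the schedule and the partition decisions. The closest-centroid and EM rules of [7] have this property when their ties and arbitrary choices are settled by list position or by coins.

Let the inputs be independent and uniform on the unit circle of $\mathbb C$. For $j\ge1$, let $\zeta_j(c)$ be the weighted mean of $val^{\,j}$ over $c$, and put

$$Z_j(t)=\operatorname{avg}_i\sum_{c\in C_i(t)}w_c|\zeta_j(c)| .$$

By Lemma 1, $Z_j$ is nonincreasing. Also $V\le Z_1$. When all the $Z_j$ are small, a typical cluster resembles the entire circle. In particular, $\zeta_1$ and $\zeta_2$ determine a cluster's mean and covariance, so its Gaussian is close to $\mathcal N(0,I/2)$.

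Fix $j$, let $u_\varphi=(\cos\varphi,\sin\varphi)$, and describe node $i$ by the function

$$H_i(t)(\varphi)=\sum_{c\in C_i(t)}w_c|\langle\zeta_j(c),u_\varphi\rangle|\in[0,1].$$

Integrals and norms refer to the uniform probability measure on angles modulo $\pi$, and $\|\cdot\|$ is the $L^2$ norm. Lemma 1 gives $H(t)\le W_{s,t}H(s)$ pointwise. By rotation invariance, $\mathbb E\,H_i(t)$ is a constant function $h_i(t)$, and integration gives $\bar h(t)=\frac2\pi\mathbb E\,Z_j(t)$.

Mixing drives the functions $H_i$ toward constants, but a sum of $k$ terms cannot be too close to a positive constant. The resulting loss is governed by $\eta=1/(16k^2)$.

**Lemma 6** (Loss) *Let $H(\varphi)=\sum_{l=1}^k|\langle x_l,u_\varphi\rangle|$, let $G\ge H$, and let $h\ge0$ be a constant. Then $\int H\le(1-\eta)h+2\|G-h\|$.*

*Proof* Let $\delta=\pi/(4k)$ and $f=H-h$. Each nonzero term of $H$ vanishes at one angle modulo $\pi$. At least half of all angles are farther than $\delta$ from these zeros. At such an angle, $H(\varphi+\delta)+H(\varphi-\delta)=2\cos\delta\,H(\varphi)$, and therefore

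$$|f(\varphi+\delta)|+|f(\varphi-\delta)|+2|f(\varphi)|\ge2h(1-\cos\delta).$$

Integration gives $4\int|f|\ge h(1-\cos\delta)\ge h/(4k^2)$. Hence $\int f=2\int f_+-\int|f|\le2\|G-h\|-\eta h$. □

### 6.1 Mixing schedules

**Theorem 3** *Consider a rotation-invariant rule without shared randomness, a $(\tau,\gamma)$-mixing schedule, and independent uniform inputs on the circle. Let $s=\lceil(2/\gamma)\ln(192k^2)\rceil$. For every $j\ge1$,*

$$\mathbb E\,Z_j(\infty)\le2n^{-1/(128k^2s\tau)}+400k^2n^{-1/4}.$$

*For fixed $\tau$ and $\gamma$, this tends to zero whenever $k^2\log(2k)=o(\log n)$.*

*Proof* Divide time into phases of $s\tau$ rounds, and consider the first $p=\lfloor(\log_2n)/(4s\tau)\rfloor$ phases. Put $\kappa=(1-\gamma)^{s/2}\le\eta/12$ and $\varepsilon=\sqrt7\,n^{-1/4}$.

For a phase starting at $t$, let $h=\bar h(t)$ and $b=(\mathbb E\operatorname{avg}_i\|H_i(t)\|^2)^{1/2}$. Let $h'$ and $b'$ be the same quantities at its end. Set $G=W_{t,t+s\tau}H(t)$. By (1) and Lemma 2,

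$$\big(\mathbb E\operatorname{avg}_i\|G_i-h\|^2\big)^{1/2}\le\kappa b+\varepsilon .$$

Since $0\le H_i(t+s\tau)\le G_i$, Lemma 6 and the triangle inequality give

$$h'\le(1-\eta)h+2(\kappa b+\varepsilon),\qquad b'\le h+\kappa b+\varepsilon .$$

The potential $\Psi=h+\eta b/2$ therefore satisfies

$$\Psi'\le(1-\eta/2)h+3\kappa b+3\varepsilon\le(1-\eta/2)\Psi+3\varepsilon .$$

Initially $\Psi\le2/\pi+1/32<1$. After $p$ phases, $\bar h\le e^{-\eta p/2}+6\varepsilon/\eta$. Multiplying by $\pi/2$ gives the bound. □

The exponent is optimal up to the factor $\log k$.

**Proposition 1** *For $k\ge3$, in the setting of Theorem 3, some rotation-invariant rule achieves $\mathbb E\,Z_1(\infty)\ge\frac12\cos(\pi/k)^{T+1}$, where $T=\tau\lceil\gamma^{-1}\ln(2n^2)\rceil$.*

*Proof* Each node forwards the identifier and input of the lowest-numbered node it has heard of. Starting from the direction of that input, it cuts the punctured plane into $k$ equal half-open sectors. It merges the clusters whose centroids share a sector. Projection onto the sector bisectors shows that a round multiplies $Z_1$ by at least $\cos(\pi/k)$.

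Apply (1) to the indicator vector of node 1. A node that has not heard of node 1 has entry 0, at distance $1/n$ from the mean. By Markov's inequality, with probability at least $\frac12$ there is no such node at time $T$.

From then on, all nodes use the same sectors. The weighted average of the projections of centroids onto their bisectors is then conserved. It is at least $\cos(\pi/k)Z_1(T)$, and it never exceeds $Z_1$. □

We have $V\ge Z_1^2-|m|^2$ and $\mathbb E|m|^2=1/n$. For fixed $\tau$ and $\gamma$, taking $k=\lceil\sqrt{\log n}\,\rceil$ therefore keeps the expected spread on the circle bounded away from zero as $n\to\infty$.

### 6.2 General topologies

Slower communication does not save invariant rules. A *round-robin schedule* of period $\tau$ cycles through $\tau$ matchings whose union is connected. Matched nodes exchange halves, and unmatched nodes send to themselves. By edge coloring, every connected graph of maximum degree $\Delta$ has such a schedule with $\tau=\Delta+1$.

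**Theorem 4** *Fix $k$, $\tau$ and $j$. For each $n$, take any round-robin schedule of period $\tau$ and any rotation-invariant rule without shared randomness. On independent uniform inputs from the circle, $\mathbb E\,Z_j(\infty)\to0$ as $n\to\infty$.*

*Proof* Let $\tau$ divide $t$, and let $W=W_{t,t+s\tau}$. We claim that, for every $r\le n$, all entries of $W$ are at most

$$\omega=1/r+2r\sqrt{\tau/s}.$$

Follow a standard basis vector through the $s$ periods. In some period its squared norm drops by at most $1/s$. Each round is an orthogonal projection, so during that period the vector stays within $\sqrt{\tau/s}$ of its value $z$ at the start of the period. The endpoints of each edge have equal entries at some time in the period, so their entries in $z$ differ by at most $2\sqrt{\tau/s}$. Every node lies in a connected set of $r$ nodes, one of which has entry at most $1/r$. Thus $\max_iz_i\le\omega$. Later rounds do not increase the maximum, which proves the claim.

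Each $H_l(t)$ depends on the inputs and coins of at most $2^t$ nodes, and each of these influences at most $2^t$ nodes. So $H_l(t)$ is independent of $H_{l'}(t)$ for all but at most $4^t$ indices $l'$. For $G=WH(t)$, it follows that $\mathbb E\|G_i-(Wh(t))_i\|^2\le4^t\omega$. Applying Lemma 6 at every node and averaging gives

$$\bar h(t+s\tau)\le(1-\eta)\bar h(t)+2^{t+1}\sqrt\omega .$$

Let $\ell(t)=\limsup_n\bar h(t)$, which is nonincreasing, and let $\ell=\inf_t\ell(t)$. Sending $n$, then $s$, then $r$ to infinity gives $\ell\le(1-\eta)\ell(t)$. Hence $\ell=0$. The theorem follows from $\mathbb E\,Z_j(\infty)\le\frac\pi2\bar h(t)$. □

## 7 Conclusion

Reaching agreement through irreversible merges can erase the structure that a clustering should describe. Under mixing schedules and without a shared coin, some rule prevents this exactly when there are more clusters than dimensions. Rules with no preferred direction need a number of clusters that grows with the network.

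Our bounds are asymptotic and their constants are not optimized. They make no prediction about the 1,000-node simulations of [7]. We have not determined the best exponent in Theorem 1. Nor have we shown that the threshold persists on slowly mixing topologies, or when a node may receive several messages per round.

## Appendix A: The destination

We show that, under a mixing schedule, the weighted centroids of all nodes almost surely converge weakly to one distribution, with at most $k$ atoms and variance $V(\infty)$.

Fix an execution. Follow a particle of weight that starts at a uniform node and joins either half of each split with equal probability. Let $X_t$ be the centroid of its cluster, so that the law of $X_t$ is the pool. For $s\le t$, the expectation of $X_s$ given the cluster at time $t$ is $X_t$. Hence $\mathbb E|X_s-X_t|^2=V(s)-V(t)$, and $X_t$ converges in $L^2$ to some $X$ of variance $V(\infty)$.

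Now condition on the particle being at node $i$ at time $t$, an event of probability $1/n$. The law of $X_t$ becomes the clustering of node $i$, and $\mathbb E|X_s-X_t|^2\le n(V(s)-V(t))$. The law of $X_s$ becomes the mixture of the time-$s$ clusterings with weights from row $i$ of $W_{s,t}$.

As $t\to\infty$, this row almost surely tends to the uniform vector, by (1) and because no round increases norms. Letting $t\to\infty$ and then $s\to\infty$ shows that node $i$ converges to the law of $X$. A weak limit of distributions with at most $k$ atoms has at most $k$ atoms. □

## Appendix B: Concentration

We use the Efron–Stein inequality [17]. If $F$ is a square-integrable function of independent variables, and $F^{(l)}$ results from resampling the $l$'th variable, then

$$\mathbb E\|F-\mathbb EF\|^2\le\tfrac12\sum_l\mathbb E\|F-F^{(l)}\|^2 .$$

The Hilbert-valued form follows from the scalar one by summing over coordinates.

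*Proof of Lemma 2* Treat the input and coins of each node as one variable. If two executions use the same permutation in a round, the number of nodes whose states differ at most doubles. Resampling one such variable therefore changes $\bar F$ by at most $2^tb/n$.

For the random schedule, write $\pi_s$ as the product of transpositions $(1\ J_{s,1})(2\ J_{s,2})\cdots(n\ J_{s,n})$, where the $J_{s,l}$ are independent and uniform in $\{l,\dots,n\}$. Resampling one $J_{s,l}$ changes the recipient of at most three nodes and the sender of at most three nodes. It therefore changes $\bar F$ by at most $6\cdot2^{t-s}b/n$. In total,

$$\mathbb E\|\bar F-\mathbb E\bar F\|^2\le\frac{b^2}{2n}\Big(4^t+36\sum_{s=1}^t4^{t-s}\Big)\le\frac{7b^24^t}n .\qquad\square$$
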